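\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Cspace}{\mathcal C}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Lmat}{\mathbf L}
\newcommand{\Pmat}{\mathbf\Pi}
\newcommand{\Hmat}{\mathbf H}
\newcommand{\Qmat}{\mathbf Q}
\newcommand{\Imat}{\mathbf I}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\zb}{\mathbf z}
\newcommand{\vb}{\mathbf v}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}
\title{A One-Derivative Proof of Matrix-Weighted Velocity Consensus Under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of Jond's exponential consensus theorem for directional Cucker--Smale flocking, with the same hypotheses and constants. The theorem concerns symmetric matrix-weighted alignment whose disagreement matrix is measurable, lies between $0$ and $M\Imat$, and integrates to at least $\alpha\Imat$ over every window of length $T$. We obtain the contraction over a window by differentiating one explicit scalar function and completing two squares. The argument uses no displacement estimate, matrix square root, Cauchy--Schwarz or Minkowski inequality, or observability lemma. Retuning one parameter raises the guaranteed decay rate by a factor that tends to $\pi^2/4$ as $MT\to\infty$.
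\end{abstract}

\section{Introduction}
In the Cucker--Smale (CS) model, each agent steers toward the velocities of the others with a strength that depends on distance~\cite{cucker}. Jond~\cite{jond} recently filtered the radial and tangential parts of each relative velocity through separate confidence gates. The edges then carry matrix weights, as in~\cite{trinh}, and the network can be connected while some direction of disagreement receives no damping. The main convergence result of that work~\cite[Theorem~3]{jond} shows that persistent excitation (PE) of a bounded Laplacian on the disagreement subspace nevertheless forces exponential consensus, at an explicit rate. Related conditions on time-integrated connectivity appear in~\cite{bonnet} for scalar weights and in~\cite{pan} for matrix weights.

On the disagreement subspace the dynamics read $\dot\zb=-\Hmat(t)\zb$ with $\Hmat\succeq0$. Exponential stability of this equation under PE is classical in adaptive estimation~\cite{sondhi,anderson,morgan}. Rate estimates are derived and compared in~\cite{brockett,andersson}, and Chitour, Mason, and Prandi~\cite{chitour} determine the order of the worst rate in fixed dimension. Two standard proofs are set side by side in~\cite[Section~3.1]{jenkins}. Anderson's relies on the invariance of uniform observability under feedback. That of Narendra and Annaswamy~\cite{narendra} is direct, but its guaranteed decrease is quadratic in the excitation level, whereas the decrease in~\cite{jond} is linear.

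The shortest proof we know with the linear dependence is Jond's, and it is the closest to ours. Like~\cite{narendra}, it freezes the state at one instant and tests the PE inequality on that vector. It then estimates how far the trajectory drifts from the frozen vector, using $\Hmat^2\preceq M\Hmat$ and the Cauchy--Schwarz inequality. Finally, it transfers excitation from the frozen vector to the trajectory through Minkowski's inequality in an $\Hmat^{1/2}$-weighted $L_2$ space.

We keep the frozen vector and dispense with both the drift estimate and the transfer. The contribution of this note is an explicit function whose rate of decrease dominates the integrand of the PE condition at almost every instant, so that one integration gives the contraction. The function is a storage function in the sense of Willems~\cite{willems}. Its tangent weight is borrowed from the classical proof of Wirtinger-type inequalities by completing a square~\cite[Ch.~VII]{hlp}. No result from the literature is used in the proof. We also record a sharper rate and compare it with an exactly solvable example. The separate bounded-diameter criterion of~\cite{jond} is not revisited.

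\section{Directional Cucker--Smale Model}
Let $n\ge2$ agents have positions $\mathbf p_i\in\R^d$ and velocities $\vb_i\in\R^d$ obeying
\begin{equation}
\dot{\mathbf p}_i=\vb_i,\qquad
\dot\vb_i=\frac1n\sum_{j\ne i}\mathbf A_{ij}(t)(\vb_j-\vb_i),
\label{eq:model}
\end{equation}
where $\mathbf A_{ij}=\mathbf A_{ji}=\mathbf A_{ij}\tp\succeq0$. Along a collision-free trajectory of the model in~\cite{jond},
\begin{equation}
\mathbf A_{ij}=\phi(\norm{\mathbf p_j-\mathbf p_i})
\bigl(a^r_{ij}\mathbf P_{ij}+a^t_{ij}(\Imat-\mathbf P_{ij})\bigr).
\label{eq:edge}
\end{equation}
Here $\mathbf P_{ij}$ projects onto the line through the two agents, $\phi(r)=(1+r^2)^{-\beta}$ with $\beta\ge0$, and the state-dependent gates $a^r_{ij},a^t_{ij}\in[0,1]$ are symmetric in $i$ and $j$. Our results do not require the special form~\eqref{eq:edge}.

For the stacked velocity $\vb\in\R^{nd}$, system~\eqref{eq:model} gives
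\begin{equation}
\dot\vb=-\tfrac1n\Lmat(t)\vb,
\label{eq:stacked}
\end{equation}
where $\Lmat$ has off-diagonal blocks $-\mathbf A_{ij}$ and diagonal blocks $\sum_{j\ne i}\mathbf A_{ij}$. Let $\Cspace$ be the subspace on which all $\vb_i$ coincide. Choose a matrix $\Qmat$ whose columns form an orthonormal basis of $\Cspace^\perp$, and put
\[
\Pmat=\Qmat\Qmat\tp,\qquad
\Hmat(t)=\tfrac1n\Qmat\tp\Lmat(t)\Qmat,\qquad
\zb=\Qmat\tp\vb .
\]
Solutions are locally absolutely continuous on $[0,\infty)$, and relations involving derivatives hold almost everywhere.

\section{Theoretical Analysis}

\subsection{Conservation and Dissipation}
The matrix $\Lmat$ is symmetric and vanishes on $\Cspace$. Hence the mean velocity $\bar\vb=n^{-1}\sum_i\vb_i$ is constant, and $\Lmat=\Lmat\Qmat\Qmat\tp$. Multiplying~\eqref{eq:stacked} by $\Qmat\tp$ gives
\begin{equation}
\dot\zb=-\Hmat(t)\zb,\qquad
\norm{\zb}^2=\norm{\Pmat\vb}^2=\sum_i\norm{\vb_i-\bar\vb}^2 .
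\label{eq:reduced}
\end{equation}
Since $\Hmat\succeq0$, the norm $\norm{\zb}$ is nonincreasing.

\subsection{Consensus Under Persistent Excitation}
The following are Assumption~2 and Theorem~3 of~\cite{jond}.

\begin{assumption}\label{ass:pe}
The function $\Hmat$ is measurable, and there are constants $M,T,\alpha>0$ such that $0\preceq\Hmat\preceq M\Imat$ almost everywhere and
\begin{equation}
\int_t^{t+T}\Hmat(s)\,ds\succeq\alpha\Imat
\qquad\text{for all }t\ge0.
\label{eq:pe}
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:pe} hold, and set
\begin{equation}
\eta=\frac{2\alpha}{(1+MT)^2},\quad
c=\frac1{\sqrt{1-\eta}},\quad
\gamma=-\frac{\log(1-\eta)}{2T}.
\label{eq:constants}
\end{equation}
Then, for every solution of~\eqref{eq:stacked} and all $t\ge0$,
\begin{equation}
\norm{\Pmat\vb(t)}\le ce^{-\gamma t}\norm{\Pmat\vb(0)} .
\label{eq:decay}
\end{equation}
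In particular, each $\vb_i$ tends exponentially to $\bar\vb$.
\end{theorem}

\begin{proof}
Fix $t\ge0$, and let $k=MT$ and $\xb=\zb(t+T)$. For $s\in[t,t+T]$, put $\yb=\zb(s)-\xb$, $\tau=\tan\frac{s-t}{T}$, and
\begin{equation}
F(s)=\frac{1+k^2}{2}\norm{\zb}^2-(1+k\tau)\norm{\yb}^2 .
\label{eq:F}
\end{equation}
Since $\dot\yb=\dot\zb=-\Hmat\zb$ and $k\dot\tau=M(1+\tau^2)$,
\begin{align}
-\dot F&=(1+k^2)\,\zb\tp\Hmat\zb-2(1+k\tau)\,\yb\tp\Hmat\zb\notag\\
&\qquad+(1+\tau^2)M\norm{\yb}^2\notag\\
&\ge(\zb-\yb)\tp\Hmat(\zb-\yb)+(k\zb-\tau\yb)\tp\Hmat(k\zb-\tau\yb)\notag\\
&\ge\xb\tp\Hmat\xb .
\label{eq:key}
\end{align}
The first inequality replaces $M\norm{\yb}^2$ by $\yb\tp\Hmat\yb$, and the second uses $\Hmat\succeq0$. Integrating over the window, with $\tau(t)=0$ and $\yb(t+T)=0$, we get from~\eqref{eq:pe}
\begin{equation}
\alpha\norm{\xb}^2\le F(t)-F(t+T)
\le\frac{1+k^2}{2}\bigl(\norm{\zb(t)}^2-\norm{\xb}^2\bigr).
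\label{eq:window}
\end{equation}
Assumption~\ref{ass:pe} forces $\alpha\le k$, so $\eta\le2\alpha/(1+k^2+2\alpha)<1$. Thus~\eqref{eq:window} gives $\norm{\zb(t+T)}^2\le(1-\eta)\norm{\zb(t)}^2$. As $\norm{\zb}$ is nonincreasing and $[0,t]$ contains more than $t/T-1$ complete windows, $\norm{\zb(t)}\le(1-\eta)^{(t/T-1)/2}\norm{\zb(0)}$, which is~\eqref{eq:decay}.
\end{proof}

\begin{remark}
The tangent is found by trying $F=\frac{1+k^2}{2}\norm{\zb}^2-b(s)\norm{\yb}^2$ with an unknown increasing weight $b$. The bound $\Hmat\preceq M\Imat$ shows that $-\dot F-\xb\tp\Hmat\xb$ is at least
\[
k^2\,\zb\tp\Hmat\zb-2(b-1)\,\yb\tp\Hmat\zb+(\dot b/M-1)\,\yb\tp\Hmat\yb .
\]
This is a perfect square when $k^2(\dot b/M-1)=(b-1)^2$, a scalar Riccati equation solved by $b=1+k\tan(M(s-t)/k)$. The choice $k=MT$ keeps the angle in $[0,1]$, away from the pole at $\pi/2$.
\end{remark}

\subsection{A Sharper Window Estimate}
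Letting the angle approach $\pi/2$ improves the constant. The same computation also allows a time-varying upper bound on $\Hmat$.

\begin{corollary}\label{cor:sharp}
Let $\Hmat$ be measurable with $0\preceq\Hmat(s)\preceq m(s)\Imat$ almost everywhere on $[t_0,t_1]$. Suppose that $\mu=\int_{t_0}^{t_1}m\,ds<\infty$ and $\int_{t_0}^{t_1}\Hmat\,ds\succeq a\Imat$ with $a\ge0$. Then every solution of $\dot\zb=-\Hmat\zb$ satisfies
\begin{equation}
\Bigl(1+\frac{2a}{1+4\mu^2/\pi^2}\Bigr)\norm{\zb(t_1)}^2\le\norm{\zb(t_0)}^2 .
\label{eq:sharp}
\end{equation}
Consequently, Theorem~\ref{thm:main} remains true when $\eta$ is replaced, in both $c$ and $\gamma$, by the larger number
\[
\eta_\star=\frac{2\alpha}{1+4M^2T^2/\pi^2+2\alpha}.
\]
\end{corollary}

\begin{proof}
Take any $k>2\mu/\pi$, and define $F$ by~\eqref{eq:F} with $\xb=\zb(t_1)$ and $\tau(s)=\tan\bigl(k^{-1}\int_{t_0}^sm\bigr)$. Then $\tau$ is absolutely continuous on $[t_0,t_1]$ and $k\dot\tau=m(1+\tau^2)$. Hence~\eqref{eq:key} holds with $m(s)$ in place of $M$, and~\eqref{eq:window} holds on $[t_0,t_1]$ with $a$ in place of $\alpha$. Letting $k\downarrow2\mu/\pi$ gives~\eqref{eq:sharp}. For the last claim, take $\mu=MT$ and $a=\alpha$, and iterate over windows as before.
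\end{proof}

\begin{remark}
Write $\gamma_\star$ for the rate obtained from $\eta_\star$. Since $\alpha\le MT$, both $\eta$ and $\eta_\star$ tend to zero as $MT\to\infty$, and $\gamma_\star/\gamma\to\pi^2/4$.
\end{remark}

\begin{remark}
For the blocks~\eqref{eq:edge} one can always take $M=1$. Indeed, $\mathbf A_{ij}\preceq\Imat$ gives $\vb\tp\Lmat\vb\le\sum_{i<j}\norm{\vb_j-\vb_i}^2=n\norm{\Pmat\vb}^2$. Applying~\eqref{eq:sharp} on consecutive windows with lengths $T_j$ and excitation levels $\alpha_j\ge0$ then shows that $\sum_j\alpha_j/(1+T_j^2)=\infty$ suffices for asymptotic consensus. Criteria of this form are known; see~\cite[Section~1.2]{chitour} and the references there.
\end{remark}

\section{Explicit Example}
We compare the two rates on the rotating projector, a standard test case in adaptive estimation. The edge block here is prescribed rather than generated by the gates. Let $n=d=2$, $T\ge2\pi$, $\omega=\pi/T$, and
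\[
\mathbf e=(\cos\omega t,\sin\omega t)\tp,\qquad
\mathbf f=(-\sin\omega t,\cos\omega t)\tp .
\]
With $\mathbf A_{12}=\mathbf e\mathbf e\tp$ and $\Qmat=2^{-1/2}\operatorname{col}(\Imat,-\Imat)$, we have $\Hmat=\mathbf e\mathbf e\tp$. Assumption~\ref{ass:pe} holds with $M=1$ and $\alpha=T/2$.

Since $\dot{\mathbf e}=\omega\mathbf f$ and $\dot{\mathbf f}=-\omega\mathbf e$, the curve $\zb=e^{-\lambda t}(\lambda\mathbf e+\omega\mathbf f)$ solves~\eqref{eq:reduced} whenever $\lambda^2+\omega^2=\lambda$. For the smaller root, as $T\to\infty$,
\[
\lambda\sim\frac{\pi^2}{T^2},\qquad
\gamma_\star\sim\frac{\pi^2}{8T^2},\qquad
\gamma\sim\frac1{2T^2}.
\]
Both guarantees therefore have the correct order on this family, in agreement with~\cite{chitour}. The rate $\gamma_\star$ is asymptotically a factor $8$ below the true one, compared with $2\pi^2$ for $\gamma$.

\section{Conclusion}
The consensus theorem of~\cite{jond}, with its constants, follows from the pointwise inequality~\eqref{eq:key}. That inequality uses each of the bounds $\Hmat\succeq0$ and $\Hmat\preceq M\Imat$ on a single vector, and the excitation condition enters on integrating it. As in~\cite{jond}, the result is conditional on PE along the trajectory. We have not addressed when the directional gates produce such excitation, and we do not claim that the constant $4/\pi^2$ in~\eqref{eq:sharp} is optimal.

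\end{document}
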